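Claude

*Autonomous unpublished manuscript*

*Research Note*

# On Strict Positivity and $d$-Separation in Causal Graphs with Feedback

## Abstract

Neal (2000) showed that $d$-separation can fail in a discrete causal network with feedback, even when the random disturbances determine the variables uniquely. Most configurations in his example have probability zero. I ask whether uniqueness is enough when the variables have finite ranges and their distribution is strictly positive. It is enough if the variables are binary, and more generally if every directed cycle contains a binary variable. In that case a causal dynamics leading to the solution also exists automatically, provided that any chosen set of variables may be updated together. Conversely, any cycle of variables with three or more values can be extended, by adding binary variables, to a strictly positive counterexample. Thus one non-binary variable is harmless, but two ternary variables can make $d$-separation fail.

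---

In an acyclic causal network, conditional independence can be read from the graph by the $d$-separation criterion (Pearl, 1988; Lauritzen, Dawid, Larsen, & Leimer, 1990). The validity of the criterion does not depend on how many values the variables have, or on whether some configurations are impossible. This note shows that both things matter once there is feedback.

I use the framework of Pearl and Dechter (1996). Each of the variables $X_1,\ldots,X_n$ has an equation

$$X_i = f_i(X_{\mathrm{pa}(i)},U_i),$$

where $\mathrm{pa}(i)$ is the set of parents of $i$ in a directed graph. The graph may have cycles, but no node is its own parent. An equation need not use all the parents available to it. The disturbances $U_i$ are independent. Except in one remark near the end, each $X_i$ has a finite range with at least two values, and each $U_i$ takes finitely many values, all with positive probability. The *uniqueness condition* is that the equations have exactly one solution for every value of the disturbances.

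For disjoint sets of variables $A$, $B$, and $C$, form an undirected graph as follows:

1) Keep only $A$, $B$, $C$, and their ancestors.

2) For each node kept, join every two members of the set consisting of that node and its parents.

We say that $C$ $d$-separates $A$ from $B$ if every path from $A$ to $B$ in this graph meets $C$.

Pearl and Dechter claimed that, under the uniqueness condition, $d$-separation implies conditional independence. Neal (2000) refuted this with seven binary variables. In his example one loop has two solutions, and a second loop, downstream of the first, rules out one of them. He also reported a repair suggested by Pearl, which is to require that the solution can be reached by recomputing variables from their parents. Forré and Mooij (2017) proved that it suffices for every *ancestral* set of variables (one containing the parents of all its members) to satisfy the uniqueness condition on its own; see also Bongers, Forré, Peters, and Mooij (2021). Ferradini, Gitton, and Vilasini (2025) instead dropped uniqueness, and found a more cautious criterion that is sound and complete for the resulting larger class of finite models.

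The two repairs that retain $d$-separation add assumptions about the equations, which are not observed. One might hope to manage with an assumption about the observed distribution. Neal's example is largely deterministic, and two of its variables are constant. A footnote in his paper makes it less degenerate by splitting states, but the impossible configurations remain impossible. Would the claim of Pearl and Dechter be correct if the distribution were *strictly positive*?

Call $X_i$ *noisy* if, whatever the values of its parents, each value in its range is produced by some value of $U_i$. Under the uniqueness condition, $X=x$ exactly when $x$ satisfies all the equations, so

$$\Pr(X=x)=\prod_i \Pr\big(f_i(x_{\mathrm{pa}(i)},U_i)=x_i\big). \tag{1}$$

The distribution is therefore strictly positive if and only if every variable is noisy. I will call a noisy binary variable a *noisy bit*. The question cannot be settled by adding a little noise to Neal's example, since uniqueness must hold for the new values of the disturbances as well. Its answer has two parts.

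**Theorem 1.** *Let $N$ be a directed graph containing a directed cycle, with a finite range of at least three values assigned to each node. There is a network that satisfies the uniqueness condition, has a strictly positive distribution, and contains two dependent variables that are $d$-separated by the empty set. Its non-binary variables have the assigned ranges and induce the subgraph $N$. In particular, there is such a counterexample with two ternary and 21 binary variables.*

**Theorem 2.** *Suppose that the uniqueness condition holds, and that every directed cycle among $A$, $B$, $C$, and their ancestors contains a noisy bit. If $C$ $d$-separates $A$ from $B$, then $A$ and $B$ are conditionally independent given $C$.*

So $d$-separation is valid for all strictly positive, uniquely solvable networks whose non-binary variables induce $N$ *if and only if $N$ is acyclic*. After proving these theorems, I show that a noisy bit on every cycle also yields a dynamics of the kind Pearl asked for.

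Figure 1 gives the counterexample for a cycle of $m\ge2$ ternary variables $Y_1,\ldots,Y_m$, with $Y_0$ standing for $Y_m$. It follows Neal's plan of an upstream part that offers solutions and a downstream part that chooses among them. The difficulty is to build both parts from noisy variables.

The upstream part contains the $Y_i$ and two vectors of $2m$ binary variables each, $T=(D_1,\ldots,D_m,E_1,\ldots,E_m)$ and $T'$. The *label*, $L$, of a configuration records all the $Y_i$, together with $E_i$ for those $i$ where $Y_i=Y_{i-1}$. The number of possible labels is

$$\sum_{y\in Z_3^m}2^{\,|\{i\,:\,y_i=y_{i-1}\}|}=\operatorname{tr}\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}^{m}=4^m+2,$$

since this matrix has eigenvalues 4, 1, and 1. Choose two disjoint pairs of labels, each consisting of a label with $Y_1=0$ and a label with $Y_1=1$, and call these four labels *paired*. Let $h$ be a function from the labels onto $Z_2^{2m}$ under which two labels have the same image only if they form one of these pairs, each pair having a common image.

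The rest of the network consists of a binary variable $S$ with no parents, and a downstream part with twelve binary variables. These are $P_k$ and $Q_k$ for $k=0,1,2,3$, and two vectors $R,R'\in Z_2^2$. When $R$ is used as an index, it is read as a binary number between 0 and 3. The equations use two abbreviations, which are not nodes of the network:

$$Z=\begin{cases}Y_1+S \pmod 2&\text{if $L$ is paired}\\ *&\text{otherwise,}\end{cases}\qquad W=(W_1,W_2)=\begin{cases}R&\text{if }Z=0\\ (P_R,Q_R)&\text{if }Z=1.\end{cases}$$

Loop $k$, consisting of $P_k$ and $Q_k$, is *active* if $Z=0$, or if $Z=1$ and $k<R$. When $Z=*$, no loop is active and $W$ is not needed.

---

$$\boxed{\,Y,\ T,\ T'\,}\ \longrightarrow\ \boxed{\,P,\ Q,\ R,\ R'\,}\ \longleftarrow\ \boxed{\,S\,}$$

$$\begin{aligned}
Y_i&=\begin{cases}Y_{i-1}&\text{if }D_i=\alpha_i\\ Y_{i-1}+1&\text{if }D_i\ne\alpha_i\text{ and }E_i=\beta_i\\ Y_{i-1}+2&\text{if }D_i\ne\alpha_i\text{ and }E_i\ne\beta_i\end{cases}\\
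T&=T'+\tau\\
T'&=T+h(L)+\tau'\\[8pt]
S&=\sigma\\[8pt]
P_k&=\begin{cases}\pi_k&\text{if loop $k$ is inactive}\\ \pi'_k&\text{if it is active and }\pi_k\ne W_1\\ Q_k&\text{if it is active and }\pi_k=W_1\end{cases}\\
Q_k&=\begin{cases}\kappa_k&\text{if loop $k$ is inactive}\\ \kappa'_k&\text{if it is active and }\kappa_k\ne W_2\\ P_k+1&\text{if it is active and }\kappa_k=W_2\end{cases}\\
R&=R'+\rho\\
R'&=\begin{cases}\rho'&\text{if }Z=*\\ R+W+\rho'&\text{otherwise}\end{cases}
\end{aligned}$$

Figure 1: A strictly positive counterexample. Greek letters are disturbances, made up of independent fair bits. Each component of $T$, $T'$, $R$, and $R'$ is a separate node. Addition is modulo 3 in the equation for $Y_i$, and componentwise modulo 2 elsewhere.

---

No variable in Figure 1 depends on itself. The only case needing comment is that of $P_k$ and $Q_k$. They consult $W$ only when loop $k$ is active, and $W$ is then either $R$ or the state of a loop with a larger index.

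Every variable is also noisy. The disturbance $(\alpha_i,\beta_i)$ can select any of the three increments for $Y_i$. The disturbances of $S$, $T$, $T'$, $R$, and $R'$ are additive. An inactive $P_k$ equals $\pi_k$, and an active $P_k$ can be given either value by taking $\pi_k\ne W_1$ and choosing $\pi'_k$. The same holds for $Q_k$. Strict positivity will thus follow from (1) once uniqueness is established.

Fix the disturbances, and consider the upstream part alone. The equations for $T$ and $T'$ are equivalent to

$$T'=T+\tau,\qquad h(L)=\tau+\tau'.$$

For each label, exactly one value of $(Y,T)$ has that label and satisfies the equations for the $Y_i$. Indeed, the label gives $Y$. Where $Y_i=Y_{i-1}$, we must have $D_i=\alpha_i$, and the label gives $E_i$. Elsewhere we must have $D_i\ne\alpha_i$, and the increment determines $E_i$. The upstream solutions therefore correspond to the labels that $h$ maps to $\tau+\tau'$. Either there is one solution, with $Z=*$, or there are two, one with $Z=0$ and the other with $Z=1$.

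Now consider the downstream part, with $Z$ given. Write $v_k=(\pi_k,\kappa_k)$ and $w=\rho+\rho'$. An inactive loop has the single solution $(P_k,Q_k)=v_k$. An active loop with $v_k\ne W$ also has a single solution, because at least one of its two variables is set by a disturbance, which then determines the other. An active loop with $v_k=W$ requires $P_k=Q_k$ and $Q_k=P_k+1$. This is the contradiction that Neal used, and there is no solution. When $Z\neq *$, the equations for $R$ and $R'$ are equivalent to $R'=R+\rho$ and $W=w$. There are three cases:

- If $Z=*$, all loops are inactive, and there is exactly one solution.
- If $Z=0$, then $R=w$ and all loops are active. There is one solution if no $v_k$ equals $w$, and none otherwise.
- If $Z=1$, then loop $R$ is inactive, so $W=v_R$. We need $v_R=w$, and $v_k\ne w$ for all $k<R$. Hence $R$ must be the first index at which $v_k=w$. There is one solution if some $v_k$ equals $w$, and none otherwise.

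Let $\zeta$ be 1 if some $v_k$ equals $w$, and 0 if not. A lone upstream solution extends in exactly one way. When there are two, the one with $Z=\zeta$ extends in exactly one way, and the other does not extend. The uniqueness condition holds.

The empty set $d$-separates $S$ from $Y_1$, since step (1) removes the downstream part and leaves $S$ isolated. Yet these variables are dependent. When there is one upstream solution, $Y_1$ is a function of the upstream disturbances. With probability $2\cdot4^{-m}$ there are two, and then $Y_1=\zeta+S$ modulo 2. The bit $\zeta$ is independent of $S$ and the upstream disturbances, and it is 0 with probability $(3/4)^4=81/256$. Therefore

$$\Pr(Y_1=0\mid S=1)-\Pr(Y_1=0\mid S=0)=2\cdot4^{-m}\cdot\frac{175-81}{256}\ne0.$$

The network has $4m+13$ binary variables, which is 21 when $m=2$.

For a general $N$, place $Y_1,\ldots,Y_m$ on a directed cycle of $N$, and set every other node of $N$ equal to its own uniform disturbance. If $Y_i$ is to have more than three values, split one of its states, as in Neal's footnote. An extra component of its disturbance chooses among the copies, and the other equations do not distinguish them. These changes preserve uniqueness, positivity, the $d$-separation, and the dependence. This proves Theorem 1.

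The example works because the upstream part sometimes has a solution to spare. A noisy bit on every cycle makes this impossible, for a combinatorial reason. A *proper box* in a product of finite sets $\Omega_1\times\cdots\times\Omega_r$ is a set $\Gamma=\Gamma_1\times\cdots\times\Gamma_r$ in which each $\Gamma_i$ is a nonempty proper subset of $\Omega_i$. The first assertion below is due to Alon, Bohman, Holzman, and Kleitman (2002). The second is due to Grytczuk, Kisielewicz, and Przesławski (2004).

**Lemma.** *A partition of $\Omega_1\times\cdots\times\Omega_r$ into proper boxes has at least $2^r$ members. If it has exactly $2^r$, then any two distinct members $\Gamma,\Gamma'$ satisfy $\Gamma'_i=\Omega_i\setminus\Gamma_i$ for some $i$.*

Their argument is short enough to include. Choose subsets $O_i\subseteq\Omega_i$ of odd size, uniformly and independently. For a proper box $\Gamma$, the event that every $|O_i\cap\Gamma_i|$ is odd has probability $2^{-r}$, as one sees by toggling one point inside $\Gamma_i$ and one outside it. Since $O_1\times\cdots\times O_r$ has odd size, this event always occurs for some member of the partition. There are thus at least $2^r$ members. If there are exactly $2^r$, the events are disjoint. For distinct $\Gamma,\Gamma'$ there is then an $i$ such that no odd set meets both $\Gamma_i$ and $\Gamma'_i$ in an odd number of points. Sets of size one show that $\Gamma_i$ and $\Gamma'_i$ are disjoint, and sets of size three show that no point lies outside both.

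To prove Theorem 2, let $K$ be an ancestral set in which every directed cycle contains a noisy bit. Let $I$ be the set of noisy bits in $K$. I will show that the equations for $K$ have a unique solution by themselves. This is clear if $I$ is empty, so assume it is not.

Fix the disturbances of all variables outside $I$. Because $K\setminus I$ has no cycles, each $y\in\{0,1\}^I$ extends in exactly one way to a configuration $x(y)$ of $K$ that satisfies the equations for $K\setminus I$. For $i\in I$, let

$$\Gamma_i(y)=\{u_i: f_i(x(y)_{\mathrm{pa}(i)},u_i)=y_i\}.$$

Since $X_i$ is noisy, neither this set nor its complement is empty. Hence $\Gamma(y)=\prod_{i\in I}\Gamma_i(y)$ is a proper box in the range of $U_I$. It consists of the values $u_I$ for which $x(y)$ satisfies all the equations for $K$.

Let $e(y)$ be the number of ways to extend $x(y)$ so as to satisfy the equations outside $K$. This number does not depend on $u_I$. The uniqueness condition for the whole network says that

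$$\sum_{y\,:\,u_I\in\Gamma(y)}e(y)=1\qquad\text{for every }u_I.$$

The boxes $\Gamma(y)$ with $e(y)>0$ therefore form a partition. By the lemma, at least $2^{|I|}$ of them are needed, and that is all there are. Consequently,

$$\text{the boxes }\Gamma(y),\ y\in\{0,1\}^I,\text{ partition the range of }U_I. \tag{2}$$

So the equations for $K$ have exactly one solution, whatever the disturbances.

The remaining step is the factorization argument of Pearl and Dechter, as repaired by Forré and Mooij. Take $K$ to consist of $A$, $B$, $C$, and their ancestors. Since $K$ satisfies the uniqueness condition, formula (1) holds for the marginal distribution of $X_K$, with the product taken over $K$. Let $A'$ be the set of nodes that can be reached from $A$, in the undirected graph of step (2), without meeting $C$. Let $B'=K\setminus(A'\cup C)$, which contains $B$. The variables in any one factor are mutually adjacent, so no factor involves both $A'$ and $B'$. The marginal is thus a function of $(x_{A'},x_C)$ times a function of $(x_{B'},x_C)$. This proves Theorem 2.

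In particular, the theorem of Pearl and Dechter is true for strictly positive distributions of binary variables. It stays true if one variable has a larger range, since a cycle has at least two nodes. It also follows that Neal's distribution is not even a limit of strictly positive ones from uniquely solvable binary networks on his graph, because conditional independence is preserved under such limits.

I turn now to Pearl's repair. By an *updating scheme* I mean a sequence of sets of variables. At each step, the members of the current set are simultaneously recomputed from their disturbances and the current values of their parents. The disturbances stay fixed throughout. Neal regarded the need to verify that some scheme converges as a drawback of networks with cycles. For the networks considered here, nothing beyond uniqueness needs to be verified.

**Theorem 3.** *Suppose that the uniqueness condition holds and that every directed cycle contains a noisy bit. Then some finite updating scheme reaches the solution from every initial state, for every value of the disturbances. The scheme can be chosen knowing only the graph and which variables are noisy bits.*

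Take $K$ to be the whole network, keep the notation above, and fix all the disturbances. Let

$$\Delta(y)=\{i\in I: u_i\notin\Gamma_i(y)\},$$

which is the set of equations violated by $x(y)$. If $y\ne y'$, then by (2) and the second part of the lemma, $\Gamma_i(y)$ and $\Gamma_i(y')$ are complementary for some $i$. This $i$ lies in exactly one of $\Delta(y)$ and $\Delta(y')$. Thus $\Delta$ is a bijection from $\{0,1\}^I$ to the subsets of $I$.

For $J\subseteq I$, let *round $J$* update the variables in $J$ simultaneously, and then update the variables outside $I$ one at a time, parents before children. An opening round with $J$ empty brings any state to the form $x(y_0)$. After that, round $J$ takes $x(y)$ to $x(y')$, where $y'$ is obtained by flipping the coordinates of $y$ in $J\cap\Delta(y)$.

For $F\subseteq\{0,1\}^I$, let $c(F)$ be the family of sets $J$ such that $F$ contains a subcube whose free coordinates are exactly $J$. The reverse Sauer inequality (see Bollobás & Radcliffe, 1995) states that

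$$|c(F)|\le|F|. \tag{3}$$

It follows by induction on $|I|$, the case of empty $I$ being trivial. Split $F$ along a coordinate $i$ into $F_0,F_1\subseteq\{0,1\}^{I\setminus\{i\}}$. A member of $c(F)$ that omits $i$ lies in $c(F_0)\cup c(F_1)$. A member that contains $i$ lies in $c(F_0)\cap c(F_1)$ once $i$ is removed. Hence $|c(F)|\le|c(F_0)|+|c(F_1)|\le|F|$.

Now let $F$ be the set of points reachable from $y_0$ by rounds. From any $y\in F$ we may flip any subset of $\Delta(y)$, so $\Delta(y)\in c(F)$. These $|F|$ sets are distinct, so by (3) they are all of $c(F)$. But the empty set belongs to $c(F)$. Therefore $\Delta(y)$ is empty for some $y\in F$, and the solution is reachable.

This argument used only that $\Delta$ is a bijection. A single scheme can now be built by concatenation, as is done for fixing words of Boolean networks (Aracena, Gadouleau, Richard, & Salinas, 2018). List the finitely many pairs consisting of a bijection $\Delta$ and a starting point $y_0$. For each pair in turn, apply the rounds chosen so far, and append rounds leading from the resulting point to $\Delta^{-1}(\emptyset)$. No round moves that point, so the pairs treated earlier are unaffected. Together with the opening round, this gives the scheme of Theorem 3.

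No coordination is actually needed. If at every step each variable is updated independently with probability $1/2$, this scheme eventually occurs as a run of consecutive steps, so the solution is reached with probability one.

Neal mentions simultaneous and sequential updating. Theorem 3 would be false if only these two extremes were allowed, even for strictly positive binary networks. With addition modulo 2, the equations

$$X_1=X_3+U_1,\qquad X_2=X_1+X_3+U_2,\qquad X_3=X_2+U_3$$

have a unique solution, since they force $X_2=U_1+U_2$. Updating all three variables at once permutes the eight states, so it never brings any other state to the solution.

To defeat sequential updating, identify vectors in $Z_2^7$ with subsets of $Z_7$. Let $F$ consist of the 28 sets in the first row below, with $j\in Z_7$, and define $\delta$ on $F$ by the second row:

$$\begin{array}{c|cccc}
x&\{j\}&\{j,j+2\}&\{j,j+1,j+2\}&\{j,j+1\}\\ \hline
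\delta(x)&\{j-2,j+2\}&\{j+1\}&\{j,j+2\}&\{j,j+1\}
\end{array}$$

The 28 values of $\delta$ are distinct and nonempty. Extend $\delta$ in any way to a permutation of $Z_2^7$.

Flipping one coordinate of $x\in F$ that belongs to $\delta(x)$ gives a set of the type in the next column, with the last column leading back to the first. Moreover, if two members of $F$ differ only in coordinate $i$, then $i$ belongs to $\delta(x)$ for exactly one of them. To check this, it is enough to look at the two singletons in each pair and the three pairs in each triple. We can therefore choose $\phi:Z_2^7\to Z_2^7$ such that $\phi(x)=x+\delta(x)$ on $F$, and $\phi_i(x)$ never depends on $x_i$.

Consider the network of fourteen noisy bits given by

$$X=\phi(X)+X'+U,\qquad X'=X+\phi(X)+\delta(X)+U'.$$

Substituting the second equation into the first gives $\delta(X)=U+U'$, so the uniqueness condition holds. Let $U=U'=0$, and start with $X\in F$ and $X'=0$. Updating a component of $X'$ changes nothing. Updating $X_i$ flips it exactly when $i\in\delta(X)$, which keeps $X$ in $F$. Since $\delta$ does not vanish on $F$, no sequence of single updates reaches the solution.

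Placing this network beside the previous one gives a strictly positive binary network for which neither simultaneous nor sequential updating is guaranteed to converge. Theorem 2 applies to it all the same.

Finally, Spirtes (1995) showed that $d$-separation can fail in non-linear networks of continuous variables. A noisy bit on each cycle prevents this too. Theorem 2 remains true if the other variables and all the disturbances take values in standard Borel spaces, provided that the equations are measurable and that uniqueness holds for *every* value of the disturbances. The proof of (2) involves only finitely many boxes, so the lemma applies after identifying values of $U_i$ that none of the sets $\Gamma_i(y)$ distinguishes.

In place of the factorization, we then use an acyclic network built from $K$. Replace each $X_i$ with $i\in I$ by an independent fair coin. Add a check variable, a child of $X_i$ and of its former parents, which uses $U_i$ to record whether the original equation for $X_i$ holds. By (2), exactly one outcome of the coins passes all the checks, whatever the disturbances. The event that all checks pass thus has probability $2^{-|I|}$ and is independent of the disturbances. Conditional on it, the variables in $K$ have their original distribution. Two nodes of $K$ that are joined in step (2) for the new network were already joined for the old one, so $C$ together with the checks $d$-separates $A$ from $B$. The conclusion follows from the validity of $d$-separation in acyclic networks, which does not require densities (Lauritzen et al., 1990).

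Theorems 1 and 2 give the exact condition in terms of the subgraph induced by the non-binary variables. They do not decide every individual graph in which that subgraph has a cycle, and I do not claim that Figure 1 is the smallest counterexample. They do show how far Neal's phenomenon depends on zero probabilities. With binary variables it cannot occur without them, whereas two ternary variables are enough to produce it when every configuration is possible.
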